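# Degrees of Freedom of Generalized Lasso in Logistic and Cox Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian linear model, the degrees of freedom of the generalized lasso are estimated without bias by a nullity, such as the number of fused groups. The same count is routinely used in AIC for binary and survival outcomes, on the grounds that the loss is locally quadratic. We determine how accurate it is. Consider $n$ observations, an arbitrary $m\times p$ penalty matrix, and a fixed design with leverages $O(p/n)$, where $(\log n)^3\le p\le n/(\log n)^5$. For logistic and Cox regression, the error of the nullity and the regret of AIC are at most of order
$$
p\,\min\Big\{1,\ \frac{\log(2+m/p)}{\log(n/p)}\Big\},
$$
uniformly over the fits on the solution path that have bounded linear predictors and excess risk $O(p)$. No eigenvalue or signal-strength condition is needed. For logistic regression this order is attained for every $m\ge 2p$. In that range, AIC therefore has regret $o(p)$ for all such problems if and only if $\log(m/p)=o\{\log(n/p)\}$. The failure already occurs for the clustered lasso in a balanced one-way layout. A vanishing Gaussian perturbation of the loss removes the dependence on $m$ in both models.

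## 1 Introduction

Structured penalties let a regression model fuse, smooth or aggregate its coefficients. Many of them are instances of the generalized lasso (Tibshirani and Taylor, 2011),
$$
\operatorname*{minimize}_{\beta\in\mathbb R^p}\ f(\beta)+\lambda\|D\beta\|_1,\tag{1}
$$
where $f$ is a convex loss, $D\in\mathbb R^{m\times p}$ encodes the structure, and $\lambda\ge0$. Examples are the fused lasso, trend filtering, the clustered lasso (She, 2010) and tree-guided feature aggregation (Yan and Bien, 2021).

A solution path of (1) is usually computed in order to select one point on it. With Gaussian responses and squared error loss, the selection has a firm basis. Using the identity of Stein (1981), Zou et al. (2007) showed that the number of selected variables is unbiased for the degrees of freedom of the lasso. Tibshirani and Taylor (2011, 2012) extended this to every design and every $D$, with the nullity of a submatrix of $D$ as the count.

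For other losses the count is carried over by analogy (Park and Hastie, 2007; Zhou and Wu, 2014). Chen and Chen (2025), whose work prompted this paper, trace the logistic and Cox paths through a sequence of quadratic majorizers. They use the nullity of the majorized problem as a proxy for the degrees of freedom, and both their model selection and their early stopping rest on it.

Existing theory does not say whether the proxy is right. Ninomiya and Kawano (2016) derive an AIC for the lasso in generalized linear models of fixed dimension, and Flynn et al. (2013) prove efficiency of AIC for coordinatewise penalties. Vaiter et al. (2017) allow general losses and penalties, but their unbiasedness results need a response with a density. Fathi et al. (2022) bound the bias of Stein's risk estimate for non-Gaussian mean estimation. Bellec (2022) treats general convex losses with Gaussian covariates and $p\asymp n$. We know of no result for general $D$ in growing dimension with a binary response or a partial likelihood. The difficulty is that both losses depend on the data through discrete quantities, while the nullity is discontinuous. Closeness of the estimator to a quadratic surrogate, as in Bellec and Kuchibhotla (2019), does not imply closeness of their nullities.

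We bound the error of the proxy for every $D$ in both models, and show that the bound is of the exact order for logistic regression. The argument has three main ideas. First, each fit is an exact solution of a quadratic generalized lasso. Its working response is close to a Gaussian vector plus one of a small number of fixed shifts. Second, two nearby solutions whose nullities differ by more than $k$ force that Gaussian vector to lie near an affine subspace of codimension $k$. The probability of this event does not involve the conditioning of the design or of $D$. Third, a folding construction builds a penalty with exponentially many kinks from few rows. Aligning the kinks with the lattice of binomial counts gives the matching lower bound.

Section 2 defines the models and the target of the nullity. Section 3 gives an example of failure and states the main results. Section 4 applies them to common penalties, and Section 5 discusses what remains open. All proofs are in the Supplement.

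## 2 Nullity & Optimism of Generalized Lasso

### 2.1 Models

Let $f(\beta)=\ell(X\beta)$, where $X\in\mathbb R^{n\times p}$ is nonrandom and nonzero, of any rank. Let $\beta^*$ be the true coefficient and $\eta^*=X\beta^*$.

- **Logistic regression.** The responses $y_i\in\{0,1\}$ are independent with log odds $\eta_i^*$, and $\ell(\eta)=\sum_i\{\log(1+e^{\eta_i})-y_i\eta_i\}$.
- **Cox regression.** All failure and censoring times are independent. Subject $i$ has cumulative hazard $e^{\eta_i^*}\Lambda_0(t)$ with $\Lambda_0$ continuous, and follow-up ends at time 1. With observed failures $\mathcal D$ and risk sets $\mathcal R_s$, the loss is $\ell(\eta)=\sum_{s\in\mathcal D}\{\log\sum_{i\in\mathcal R_s}e^{\eta_i}-\eta_s\}$. We center the columns of $X$, which does not change $f$.

Fix a constant $K\ge2$ and put
$$
h=\max\{p/n,\ \max_i\,(XX^+)_{ii}\}.
$$
If $X$ has full column rank, $h$ is the largest leverage.

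**Condition 1.** $\|\eta^*\|_\infty\le K$. In the Cox model, $1/K\le\Lambda_0(1)\le K$, and each censoring time is at least 1 with probability at least $1/K$.

**Condition 2.** $h\le(\log n)^{-4}$ and $p\ge(\log n)^3$.

Nothing is assumed about $D$. Positive constants $c$ and $C$ depend only on $K$ and may change from line to line.

### 2.2 Optimism and AIC

A *fit* is any minimizer of (1) for some $\lambda\ge0$. It is *bounded* if $\|X\hat\beta\|_\infty\le K$. Let $D_{-\mathcal A}$ be $D$ with the rows in $\mathcal A$ removed, and define
$$
\mathrm{df}(\beta)=\dim\{X\,\mathrm{null}(D_{-\mathcal A})\},\qquad \mathcal A=\mathrm{supp}(D\beta).
$$
This is the count of Tibshirani and Taylor (2012). It equals the nullity of $D_{-\mathcal A}$ when $X$ has full column rank.

Let $\bar f(\beta)=\mathrm E f(\beta)$ be the expected loss on an independent copy of the outcomes. The *excess risk* and the *optimism* are
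$$
\mathcal E(\beta)=\bar f(\beta)-\bar f(\beta^*),\qquad
\mathrm{opt}(\beta)=\mathcal E(\beta)-\{f(\beta)-f(\beta^*)\}.
$$
For logistic regression, the mean of $\mathrm{opt}(\hat\beta)$ is the covariance penalty $\sum_i\mathrm{cov}\{y_i,(X\hat\beta)_i\}$ of Efron (2004). Writing $\mathrm{AIC}(\beta)=f(\beta)+\mathrm{df}(\beta)$, on half the usual scale, we have
$$
\mathrm{AIC}(\beta)-f(\beta^*)=\mathcal E(\beta)+\{\mathrm{df}(\beta)-\mathrm{opt}(\beta)\}.\tag{2}
$$
AIC thus ranks fits correctly up to the last term. In the Gaussian linear model that term has mean zero at each $\lambda$, for all $X$ and $D$.

## 3 Accuracy of the Nullity with Binary & Survival Outcomes

### 3.1 Motivating Example

Take a factor with $p$ levels and $k$ binary observations per level, so that $n=pk$ and $h=1/k$. Let $\beta^*=0$ and use the clustered lasso penalty $\sum_{i<j}|\beta_i-\beta_j|$.

**Proposition 3.1.** *Suppose $k/\log n\to\infty$ and $p^3/(n\log n)\to\infty$. Then $\sup_\lambda\mathrm{df}(\hat\beta_\lambda)=o_P(p)$. A fit minimizing AIC has excess risk $\{1/2+o_P(1)\}p$, while the best fit on the path has excess risk $O_P(1)$.*

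The quadratic approximation of the loss is accurate in this example. The problem is that levels with equal counts are fused at every $\lambda$, so the nullity is small even for the unpenalized fit.

### 3.2 Error Bound & Sharpness

Define
$$
\Delta=p\,\min\Big\{1,\ \frac{\log(2+m/p)}{\log(1/h)}\Big\}.
$$

**Theorem 3.2.** *Assume Conditions 1 and 2, in either model. With probability at least $1-Ch^{1/4}$, the following hold simultaneously over the whole path.*

*(a) Every bounded fit with $\mathcal E(\hat\beta)\le Kp$ satisfies*
$$
|\mathrm{df}(\hat\beta)-\mathrm{opt}(\hat\beta)|\le C\Delta .
$$

*(b) If $\hat\beta$ and $\tilde\beta$ are bounded fits with $\mathrm{AIC}(\hat\beta)\le\mathrm{AIC}(\tilde\beta)$ and $\mathcal E(\tilde\beta)\le Kp$, then*
$$
\mathcal E(\hat\beta)\le\mathcal E(\tilde\beta)+C\Delta .
$$

*(c) If $\mathrm{rank}(X)=p$ and $\mathrm{rank}(D)=m$, every fit in (a) satisfies, with $d=\mathrm{df}(\hat\beta)$,*
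$$
|d-\mathrm{opt}(\hat\beta)|\le C\Big\{\frac{d\log(ep/d)}{\log(1/h)}+h^cp+\sqrt{p\log n}\Big\}.
$$

The restriction $\mathcal E\le Kp$ is on the scale of the unpenalized estimator, whose classical excess risk is about $p/2$. By (b), AIC is asymptotically efficient among bounded fits whenever the best excess risk is at most $Kp$ and of larger order than $\Delta$.

Normal approximation would suggest an error that decays like a power of $h$. The next theorem shows that the logarithm is the true rate, and that the dependence on $m$ is also exact.

**Theorem 3.3.** *Let $n\to\infty$ with $(\log n)^3\le p\le n/(\log n)^5$ and $m\ge2p$. There are matrices $D\in\mathbb R^{m\times p}$ and logistic models satisfying Conditions 1 and 2, with $K=2$, $\mathrm{rank}(X)=p$ and $h\le3p/n$, for which the following hold with probability tending to one.*

*(a) The fits $\hat\beta_1$ and $\hat\beta_3$ at $\lambda=1$ and $\lambda=3$ are bounded and have excess risk at most $p$, and*
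$$
\mathrm{opt}(\hat\beta_1)-\mathrm{df}(\hat\beta_1)\ge c\Delta .
$$

*(b) Every fit with $\mathrm{AIC}(\hat\beta)\le\mathrm{AIC}(\hat\beta_1)$ satisfies*
$$
\mathcal E(\hat\beta)\ge3\,\mathcal E(\hat\beta_3)+c\Delta .
$$

For logistic designs with $h\le 3p/n$, the two theorems give the worst-case order of both the error of the nullity and the regret of AIC. In the range of Theorem 3.3, that order is $o(p)$ exactly when $\log(m/p)=o\{\log(n/p)\}$.

### 3.3 A Randomized Correction

Draw $\varepsilon\sim N(0,I_n)$ once, independently of the data. A *perturbed fit* is a minimizer of
$$
f(\beta)-\tau\varepsilon^\top X\beta+\lambda\|D\beta\|_1 .
$$
For logistic regression this replaces $y$ by $y+\tau\varepsilon$. The definitions of df, opt and AIC are unchanged. Put
$$
\kappa=h^{1/8}+\sqrt{(\log n)/p}.
$$

**Theorem 3.4.** *Assume Conditions 1 and 2, in either model. Let $0<\tau\le1$, and let $\lambda$ range over a nonrandom grid of at most $n^K$ points. With probability at least $1-Ch^{1/4}$, parts (a) and (b) of Theorem 3.2 hold for perturbed fits with $\kappa p/\tau$ in place of $\Delta$. On the same event, if a fit and a perturbed fit at the same $\lambda$ are bounded and one has excess risk at most $Kp$, their excess risks differ by at most $C\tau p$.*

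With $\tau=\sqrt\kappa$ both errors are $o(p)$, however large $m$ is.

### 3.4 Implementation Issues

**Dual boundary sets.** Dual algorithms replace $\mathcal A$ by the boundary set $\{j:|u_j|=\lambda\}$ of a dual solution $u$. For $\lambda>0$ and any choice of $u$, Theorem 3.2(a,b) holds for this count with $(p+m)/\log(1/h)$ in place of $\Delta$. The order is unchanged when $m=O(p)$.

**Inexact solutions.** Theorem 3.2 also holds for minimizers of $f(\beta)-e^\top X\beta+\lambda\|D\beta\|_1$, for any data-dependent $e$ with $\|e\|\le h^{1/8}\sqrt p$. Both extensions are verified in Supplement C.4.

**Bounded fits.** Boundedness can be checked from the output. For large $n$ it follows from $\mathcal E\le Kp$ if $\|\eta^*\|_\infty\le K-1$ and $ph\to0$. Indeed, $\mathcal E$ is convex, and Lemma A.1(i) gives $\mathcal E(\beta)\ge c/h$ when $\|X\beta-\eta^*\|_\infty=1$.

## 4 Application

Throughout this section, Conditions 1 and 2 are in force.

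**Feature aggregation.** The penalty of Yan and Bien (2021), as used by Chen and Chen (2025), has $D=(I,A^\top)^\top$ with $m\le2p$. The reparameterized design is rank deficient, which Theorem 3.2 allows. The regret of AIC is $O\{p/\log(1/h)\}$ for every tree, in both models.

**Fusion over a graph.** Here $2m/p$ is the average degree. The regret is $o(p)$ whenever the average degree is $h^{-o(1)}$, which includes chains, grids and planar graphs. For the complete graph with $h\asymp p/n$, the regret is $o(p)$ if $p=n^{o(1)}$. By Proposition 3.1 it can be of order $p$ once $p^3\gg n\log n$.

**Lasso and trend filtering.** These penalties have full row rank. Theorem 3.2(c) gives $\mathrm{opt}/\mathrm{df}\to1$ whenever $\mathrm{df}\ge ph^{o(1)}$ and $\mathrm{df}\gg\sqrt{p\log n}$. This holds for every design of full column rank, however strongly its columns are correlated.

## 5 Discussion

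The Gaussian formula for the degrees of freedom holds for every penalty matrix. Its use with discrete data depends on the number of rows of that matrix. We have found the exact worst-case dependence for logistic regression and proved the same upper bound for Cox regression.

Three questions remain. First, we have no matching lower bound for the Cox model. Ranks are much finer than binary counts, so its true error may be smaller. Second, Condition 2 excludes $p\ge n$ and designs in which a rare feature creates high leverage. Third, for the logistic clustered lasso we have not located the transition between $p=n^{o(1)}$ and $p\approx n^{1/3}$.

## References

Andersen, P. K. and R. D. Gill (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators with bounded p/n. arXiv:2204.06990.

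Bellec, P. C. and A. K. Kuchibhotla (2019). First order expansion of convex regularized estimators. *NeurIPS* 32.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 1864–1903.

Ben-Tal, A. and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 193–205.

Chen, J. and K. Chen (2025). Majorization-minimization dual stagewise algorithm for generalized lasso. arXiv:2501.02197.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99, 619–632.

Fathi, M., L. Goldstein, G. Reinert, and A. Saumard (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50, 2737–2766.

Flynn, C. J., C. M. Hurvich, and J. S. Simonoff (2013). Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. *J. Amer. Statist. Assoc.* 108, 1031–1043.

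Goldstein, L. and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 935–952.

Ledoux, M., I. Nourdin, and G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 256–306.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Ninomiya, Y. and S. Kawano (2016). AIC for the Lasso in generalized linear models. *Electron. J. Stat.* 10, 2537–2560.

Park, M. Y. and T. Hastie (2007). $L_1$-regularization path algorithm for generalized linear models. *J. R. Stat. Soc. B* 69, 659–677.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 166–187.

Rudelson, M. and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 1025–1045.

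She, Y. (2010). Sparse regression with exact clustering. *Electron. J. Stat.* 4, 1055–1096.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tibshirani, R. J. and J. Taylor (2011). The solution path of the generalized lasso. *Ann. Statist.* 39, 1335–1371.

Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40, 1198–1232.

Vaiter, S., C. Deledalle, J. Fadili, G. Peyré, and C. Dossal (2017). The degrees of freedom of partly smooth regularizers. *Ann. Inst. Statist. Math.* 69, 791–832.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23, 1779–1801.

Yan, X. and J. Bien (2021). Rare feature selection in high dimensions. *J. Amer. Statist. Assoc.* 116, 887–900.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 103–114.

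Zhou, H. and Y. Wu (2014). A generic path algorithm for regularized statistical estimation. *J. Amer. Statist. Assoc.* 109, 686–699.

Zou, H., T. Hastie, and R. Tibshirani (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* 35, 2173–2192.

---

# Supplement

We may assume that $n$ is large, since $h\ge1/n$ and the constant in the probability bounds can be increased. Put $\delta=h^{1/8}$. Condition 2 implies
$$
\sqrt h\,(\log n)^{3/2}\le\delta,\qquad \sqrt h\,\log n\le\delta^2,\qquad \kappa\le C/\log(1/h).
$$

## A Expansion of the Loss Functions

Let $\mathcal X$ be the column space of $X$ and $\Pi$ the orthogonal projection onto it. For a constant $C_0$ chosen in C.4, let
$$
\mathcal T=\{a\in\mathcal X:\ \|a\|\le C_0\sqrt p,\ \|\eta^*+a\|_\infty\le K\}.
$$

**Lemma A.1.** *In both models $\mathrm E\nabla\ell(\eta^*)=0$. There are independent centered random vectors $s_1,\dots,s_n\in\mathbb R^n$ with $|s_i^\top a|\le C(|a_i|+\|a\|/\sqrt n)$ for all $a$, such that $\xi=\sum_is_i$ and $H=\mathrm{cov}(\xi)$ satisfy the following with probability at least $1-C/n$.*

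*(i) For $\|\eta\|_\infty\le K$, the quadratic forms $H$, $\nabla^2\ell(\eta)$ and $\mathrm E\nabla^2\ell(\eta)$ lie between $cI$ and $CI$ on $\mathcal X$. These two constants do not depend on $C_0$.*

*(ii) For each $a\in\mathcal T$ there is a vector $w$ with $\|w\|_1\le C\|a\|^2$ and*
$$
\|\Pi\{\nabla\ell(\eta^*+a)+\xi-Ha-w\}\|\le C\delta\sqrt p .
$$

*(iii) If $a=X\beta-\eta^*\in\mathcal T$, then $|\mathrm{opt}(\beta)-\xi^\top a|\le C\delta p$.*

For logistic regression take $s_i=(y_i-\mathrm Ey_i)e_i$, where $e_i$ is the $i$th coordinate vector. Then (i) is immediate. Taylor's theorem gives $\nabla\ell(\eta^*+a)=-\xi+Ha+w$ with $|w_i|\le Ca_i^2$, and $\mathrm{opt}(\beta)=\xi^\top a$ exactly. The rest of this section treats the Cox model.

### A.1 Notation

We use the counting process formulation of Andersen and Gill (1982). Integrals are over $[0,1]$. Let $N_i$ and $Y_i$ be the failure and at-risk processes, and put $\nu_i=e^{\eta_i^*}$ and $q_i=\mathrm EY_i\ge c$. Then $dM_i=dN_i-Y_i\nu_i\,d\Lambda_0$ defines a martingale. Let $N=\sum_iN_i$, $M=\sum_iM_i$, and
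$$
W=\sum_iY_i\nu_i,\qquad \bar W=\mathrm EW,\qquad \pi_i=Y_i\nu_i/W,\qquad \bar\pi_i=q_i\nu_i/\bar W,
$$
with $0/0=0$. Define
$$
\gamma=\int\pi\,dN,\quad \bar\gamma=\int\bar\pi\,\bar W d\Lambda_0,\quad
A=\int\pi\pi^\top dN,\quad \bar A=\int\bar\pi\bar\pi^\top\bar W d\Lambda_0 .
$$
Then $\mathrm E\gamma=\bar\gamma$ and $\nabla^2\ell(\eta^*)=\mathrm{diag}(\gamma)-A$.

Take $s_i=\int(e_i-\bar\pi)\,dM_i$. The bound on $|s_i^\top a|$ follows from $\bar\pi_i\le C/n$. Also $H=\mathrm{diag}(\bar\gamma)-\bar A$, and
$$
a^\top Ha=\int\sum_iq_i\nu_i(a_i-\bar\pi^\top a)^2\,d\Lambda_0\asymp\|a\|^2\qquad(a\in\mathcal X),
$$
because vectors in $\mathcal X$ are centered. The variables $\zeta_i=\int(Y_i-q_i)\nu_i\,d\Lambda_0$ are independent, centered and bounded, and
$$
\nabla\ell(\eta^*)+\xi=\int(\pi-\bar\pi)\,dM,\qquad \gamma-\bar\gamma-\zeta=\int\pi\,dM.\tag{A.1}
$$
In particular $\mathrm E\nabla\ell(\eta^*)=0$.

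### A.2 Concentration

We use $O(n)$ bounds, each failing with probability at most $n^{-4}$.

Fix a unit vector $a$. After symmetrization, $\sup_t|\sum_ia_i\nu_i(Y_i-q_i)|$ becomes the maximum of the partial sums of a Rademacher series, so its mean is at most $C$. By the bounded differences inequality it is at most $C\sqrt{\log n}$.

Taking $a=\mathbf 1/\sqrt n$ gives $\sup_t|W-\bar W|\le C\sqrt{n\log n}$. Hence $W\ge cn$, $\pi_i\le C/n$ and $\gamma_i\le C$. Taking $a$ in an orthonormal basis of $\mathcal X$ then gives
$$
\sup_t|a^\top(\pi-\bar\pi)|\le C\sqrt{\log n}/n.\tag{A.2}
$$

If a predictable integrand is bounded by $b$, its integral against $M$ has jumps at most $b$ and predictable variation at most $Cnb^2$. Bernstein's inequality for martingales (van de Geer, 1995) bounds the integral by $Cb\sqrt{n\log n}$. Apply this to (A.1), truncating the integrands at the levels just obtained. We get
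$$
\|\Pi\{\nabla\ell(\eta^*)+\xi\}\|\le C\sqrt{p/n}\,\log n,\qquad
\|\gamma-\bar\gamma-\zeta\|_\infty\le C\sqrt{(\log n)/n}.\tag{A.3}
$$

The matrix $\int\bar\pi\bar\pi^\top dN$ has mean $\bar A$ and is a sum of $n$ independent matrices of Frobenius norm at most $C/n$. By bounded differences it is within $C\sqrt{(\log n)/n}$ of $\bar A$. Together with (A.2) and $\|\pi\|+\|\bar\pi\|\le C/\sqrt n$, this gives
$$
\|\Pi(A-\bar A)\Pi\|\le C\sqrt{p(\log n)/n}\le C\delta.\tag{A.4}
$$

Finally, fix $\rho>0$ and a function $\psi$ with $\psi(0)=0$ and $|\psi'(x)|\le C|x|$. We claim that
$$
\sup_{a\in\mathcal X,\ \|a\|\le\rho}\Big|\sum_i\zeta_i\psi(a_i)\Big|\le C\rho^2\sqrt h\,(\log n)^{3/2}\le C\delta\rho^2.\tag{A.5}
$$
The proof is by chaining, as in Rudelson and Vershynin (2008). By Hoeffding's inequality, the increment between $a$ and $a'$ is sub-Gaussian with parameter $C\rho\|a-a'\|_\infty$. The index set has $\ell_\infty$ diameter at most $2\rho\sqrt h$. For a standard Gaussian vector $g$ we have $\mathrm E\|\Pi g\|_\infty\le C\sqrt{h\log n}$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) therefore bounds the logarithm of the $\ell_\infty$ covering number at scale $x$ by $C\rho^2h(\log n)/x^2$. Dudley's bound down to scale $\rho/n$, with its tail term, is $C\rho^2\sqrt h(\log n)^{3/2}$. Below that scale the increments are deterministically at most $C\rho^2/\sqrt n$. This proves (A.5).

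### A.3 Proof of Lemma A.1

Use (A.5) with $\psi(x)=x^2$. With (A.3) and (A.4) it gives
$$
\|\Pi\{\nabla^2\ell(\eta^*)-H\}\Pi\|\le C\delta.\tag{A.6}
$$
This proves (i) for $\nabla^2\ell(\eta^*)$. The lower bound for its expectation follows because the Hessian is always positive semidefinite. The upper bound follows from $\mathrm E\nabla^2\ell(\eta^*)\preceq\mathrm{diag}(\bar\gamma)$. For general $\eta$, the form $a^\top\nabla^2\ell(\eta)a$ is a sum of weighted variances over risk sets. When $\|\eta\|_\infty\le K$, the weights and hence the variances are within constant factors of those at $\eta^*$. This proves (i).

Now let $a\in\mathcal T$ and $\psi(x)=e^x-1-x$. Since $|a_i|\le2K$, we may modify $\psi$ outside $[-2K,2K]$ so that (A.5) applies. Put $b=\|a\|/\sqrt n$. Then $|\pi^\top a|\le Cb$ and $0\le\sum_i\pi_i\psi(a_i)\le Cb^2$, so
$$
\frac{\pi_ie^{a_i}}{\sum_j\pi_je^{a_j}}=\pi_i\{1+a_i-\pi^\top a+O(a_i^2+b^2)\}.
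$$
Integrating against $N$ gives $\nabla\ell(\eta^*+a)=\nabla\ell(\eta^*)+\nabla^2\ell(\eta^*)a+w$ with $\|w\|_1\le C\|a\|^2$. Part (ii) follows from (A.3) and (A.6).

Expanding the logarithm in the same way gives
$$
\ell(\eta^*+a)-\ell(\eta^*)=\nabla\ell(\eta^*)^\top a+\sum_i\gamma_i\psi(a_i)-\tfrac12a^\top Aa+O(nb^3),
$$
and $nb^3\le Cp\sqrt h$. Outside the event of A.2, whose complement has probability $O(n^{-3})$, the left side and the three explicit terms are $O(n)$. Taking expectations for fixed $a$ and using (A.4), we obtain
$$
\mathcal E(\beta)=\sum_i\bar\gamma_i\psi(a_i)-\tfrac12a^\top\bar Aa+O(\delta p).
$$
Subtract the two displays and apply (A.3)–(A.5). This proves (iii). ∎

## B Reduction to a Gaussian Problem

Let $r=\mathrm{rank}(X)$. Write $X=UG$, where the columns of $U\in\mathbb R^{n\times r}$ span $\mathcal X$ and $U^\top HU=I_r$. Then $U^\top U\asymp I_r$, and the rows $U_i$ satisfy $\|U_i\|^2\le Ch$. Put
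$$
\theta=G\beta,\qquad \theta^*=G\beta^*,\qquad F(\theta)=\ell(U\theta),\qquad \Theta=\{\theta:U(\theta-\theta^*)\in\mathcal T\}.
$$

**Lemma B.1.** *There are a nonrandom finite set $\mathcal M\subset\mathbb R^r$ with $\log|\mathcal M|\le C\kappa^2p$, and a vector $g\sim N(0,I_r)$ coupled with the data, such that the following holds with probability at least $1-Ch^{1/4}$. For every $\theta=G\beta\in\Theta$ there is $\mu\in\mathcal M$ with*
$$
\|\theta-\nabla F(\theta)-\mu-g\|\le C\delta\sqrt p,\qquad
|\mathrm{opt}(\beta)-g^\top(\theta-\theta^*)|\le C\delta p.\tag{B.1}
$$
*Moreover, Lemma A.1(i) holds, $\|g\|\le2\sqrt p$, $\|\nabla F(\theta^*)\|\le3\sqrt p$, and $\|\nabla F\|\le C\sqrt p$ on $\Theta$.*

*Proof.* Let $z_i=U^\top s_i$ and $S=\sum_iz_i$. Then $\mathrm{cov}(S)=I_r$ and $\|z_i\|^2\le Ch$.

We use Proposition 3.1 of Ledoux et al. (2015), in the following form. If a centered vector $S'$ and a random matrix $T$ satisfy $\mathrm E\,S'^\top\nabla\varphi(S')=\mathrm E\langle T,\nabla^2\varphi(S')\rangle$ for all smooth $\varphi$, then the squared Wasserstein-2 distance from $S'$ to $N(0,I_r)$ is at most $\mathrm E\|T-I_r\|_F^2$.

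To produce such a pair we reweight the summands, in the spirit of the zero bias construction of Goldstein and Reinert (1997). Let $\omega_i$ be independent copies of $\omega$, independent of the data. Here $\omega=b$ with probability $1-\sqrt h$ and is otherwise uniform on $(0,b)$, where $b=(1-2\sqrt h/3)^{-1/2}$. Put
$$
\phi(t)=bh^{-1/2}\,\mathrm E[\omega1\{\omega>t\}].
$$
Then $\phi(b)=0$, $0\le\phi\le Ch^{-1/2}$ and $\mathrm E\phi(\omega)=\mathrm E\omega^2=1$. Let $S'=\sum_i\omega_iz_i$ and $S'_{-i}=S'-\omega_iz_i$. Since $z_i$ is centered and independent of $(\omega_i,S'_{-i})$,
$$
\mathrm E\,\omega_iz_i^\top\nabla\varphi(S')
=\mathrm E\,\omega_i\!\int_0^{\omega_i}\! z_i^\top\nabla^2\varphi(S'_{-i}+tz_i)z_i\,dt
=\mathrm E\,\phi(\omega_i)\,z_i^\top\nabla^2\varphi(S')z_i .
$$
We may thus take $T=\sum_i\phi(\omega_i)z_iz_i^\top$. It has mean $I_r$, and
$$
\mathrm E\|T-I_r\|_F^2\le Ch^{-1/2}\sum_i\mathrm E\|z_i\|^4\le C\sqrt h\,p .
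$$
Also $\mathrm E\|S-S'\|^2=r\,\mathrm E(\omega-1)^2\le C\sqrt h\,p$. So there is a coupling with $\mathrm E\|S-g\|^2\le C\sqrt h\,p$. By Markov's inequality, $\|S-g\|\le\delta\sqrt p$ with probability at least $1-Ch^{1/4}$.

By Lemma A.1(ii),
$$
\|\theta-\nabla F(\theta)-(\theta^*-U^\top w)-S\|\le C\delta\sqrt p,\qquad \|w\|_1\le Cp .
$$
The vector $U^\top w$ need not be small, but it lies in the convex hull of the $2n$ points $\pm CpU_i$. By Maurey's sampling argument (Pisier, 1981), it is within $Cp\sqrt{h/k}$ of an average of $k$ of these points. Take $k=\lceil p\sqrt h\rceil$, and let $\mathcal M$ consist of $\theta^*$ minus all such averages. The approximation error is at most $C\delta\sqrt p$, and $\log|\mathcal M|\le k\log(2n)\le C\kappa^2p$.

This proves the first bound in (B.1). The second follows from Lemma A.1(iii). The remaining claims follow from Gaussian concentration, from Lemma A.1(ii) at $a=0$, and from Lemma A.1(i). ∎

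## C Proof of Theorem 3.2

Let $\mathcal S=\{\mathrm{sgn}(D\beta):\beta\in\mathbb R^p\}$. Its elements index the faces of an arrangement of at most $m$ hyperplanes, so
$$
|\mathcal S|\le\sum_{j\le p}2^j\binom mj,\qquad\text{and hence}\qquad \log|\mathcal S|\le Cp\log(2+m/p).\tag{C.1}
$$
For a sign vector $\sigma$, let $V_\sigma=G\,\mathrm{null}(D_{-\mathrm{supp}(\sigma)})$. Let $d_\sigma$ be its dimension and $P_\sigma$ the orthogonal projection onto it. Thus $\mathrm{df}(\beta)=d_\sigma$ when $\sigma=\mathrm{sgn}(D\beta)$. Fix a linear right inverse $R_\sigma:V_\sigma\to\mathrm{null}(D_{-\mathrm{supp}(\sigma)})$ of $G$, and define $b_\sigma\in V_\sigma$ by $b_\sigma^\top v=\sigma^\top DR_\sigma v$.

Let $L$ be a differentiable convex function. Suppose $\beta$ minimizes
$$
L(G\beta)-x^\top G\beta+\lambda\|D\beta\|_1\tag{C.2}
$$
and has sign vector $\sigma$. Differentiating along $\mathrm{null}(D_{-\mathrm{supp}(\sigma)})$ shows that $\theta=G\beta$ satisfies
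$$
\theta\in V_\sigma,\qquad P_\sigma\{\nabla L(\theta)-x\}+\lambda b_\sigma=0.\tag{C.3}
$$
Let $\mathcal P(\theta)=\min\{\|D\beta\|_1:G\beta=\theta\}$, which is a seminorm. Write $\mathrm{prox}_\lambda(z)$ for the minimizer of $\|z-\theta\|^2/2+\lambda\mathcal P(\theta)$. This map is 1-Lipschitz in $z$.

### C.1 Two Lemmas

The first lemma applies the Gaussian change of variables formula (see Ramer, 1974). It is an exponential counterpart of Stein's identity and of the second-order identity of Bellec and Zhang (2021).

**Lemma C.1.** *Let $L$ be smooth with positive definite Hessian, and let $x\sim N(0,\Sigma)$ with $\Sigma\succ0$. Fix $\lambda\ge0$, $v_0\in\mathbb R^r$, $0<t\le1/2$ and $u>0$. With probability at least $1-2e^{-u}$, every minimizer $\beta$ of (C.2) satisfies*
$$
|\mathrm{df}(\beta)-x^\top\Sigma^{-1}v|\le t\,(p+v^\top\Sigma^{-1}v)+u/t,\qquad v=\nabla L(G\beta)-v_0 .
$$

*Proof.* By local strong convexity, the set $\Omega$ of those $x$ for which a minimizer exists is open. On $\Omega$, the point $\theta(x)=G\beta$ is unique and locally Lipschitz.

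Consider the set of $x$ at which some minimizer has sign vector $\sigma$. Almost every point of this set is a density point at which $\theta$ is differentiable. Differentiating (C.3) there gives $\nabla\theta=V(V^\top\nabla^2L\,V)^{-1}V^\top$, where $V$ is a basis of $V_\sigma$. Hence $\nabla v=\nabla^2L\,\nabla\theta$ is idempotent of rank $d_\sigma$. In particular, for almost every $x\in\Omega$ all minimizers have the same count $d(x)$.

For $|s|\le1/2$, the map $x\mapsto x'=x+sv(x)$ has Jacobian determinant $(1+s)^{d(x)}$ almost everywhere. It is injective on $\Omega$, because $\theta(x)$ can be recovered from $x'$ as the unique minimizer of
$$
(1+s)L(\theta)+\lambda\mathcal P(\theta)-(x'+sv_0)^\top\theta .
$$
The image of $\Omega$ has Gaussian measure at most one, so the area formula gives
$$
\mathrm E\Big[1_\Omega\,(1+s)^{d}\exp\big(-s\,x^\top\Sigma^{-1}v-\tfrac12s^2v^\top\Sigma^{-1}v\big)\Big]\le1 .
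$$
Apply Markov's inequality with $s=\pm t$, and use $\log(1+s)\ge s-s^2$ and $d\le p$. ∎

**Lemma C.2.** *There is a nonrandom set $\mathcal L\subset[0,\infty)$ with $|\mathcal L|\le n^C$ such that each $\lambda\ge0$ has a $\lambda'\in\mathcal L$ with $\|\mathrm{prox}_\lambda(z)-\mathrm{prox}_{\lambda'}(z)\|\le1/n$ for all $\|z\|\le n$.*

*Proof.* The set $\mathcal Z=\partial\mathcal P(0)$ is compact, convex and symmetric. Let $\mathbb B$ be the ball of radius $n$. For $z\in\mathbb B$, the residual $z-\mathrm{prox}_\lambda(z)$ is the projection of $z$ onto $\mathcal Z_\lambda=\lambda\mathcal Z\cap\mathbb B$. If two such sets are within Hausdorff distance $\rho$, adding the variational inequalities of the two projections bounds their squared distance by $2n\rho$. It suffices to achieve $\rho\le n^{-3}/2$.

John's theorem in the span of $\mathcal Z$ gives a centered ellipsoid $\mathcal J$ with $\mathcal J\subset\mathcal Z\subset\sqrt r\,\mathcal J$. Let $\alpha_1,\dots,\alpha_r\ge0$ be its semi-axes.

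Suppose no $\lambda\alpha_j$ lies in $[n^{-5},n]$. Then $\mathcal Z_\lambda$ is within $\sqrt r\,n^{-5}$ of $E\cap\mathbb B$, where $E$ is spanned by the axes with $\lambda\alpha_j>n$. At most $r+1$ subspaces $E$ arise, and we keep one $\lambda$ for each.

All other $\lambda$ lie in at most $r$ intervals $[n^{-5}/\alpha_j,\,n/\alpha_j]$. For $\lambda\le\lambda'$ we have $(\lambda/\lambda')\mathcal Z_{\lambda'}\subset\mathcal Z_\lambda\subset\mathcal Z_{\lambda'}$. A geometric grid of ratio $1+n^{-5}$ in each interval therefore suffices. ∎

### C.2 Bound the Error in the Gaussian Problem

For each $\mu\in\mathcal M$ and $\lambda'\in\mathcal L$, let $\theta'=\mathrm{prox}_{\lambda'}(\mu+g)$, and let $\sigma'$ be the sign vector of a corresponding minimizer. Apply Lemma C.1 with
$$
L(\theta)=\|\theta-\mu\|^2/2,\quad x=g,\quad v_0=\theta^*-\mu,\quad t=\kappa,\quad u=C\kappa^2p .
$$
Since $\kappa^2p\ge\log n$, a union bound shows that with probability at least $1-1/n$, for all $\mu$ and $\lambda'$,
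$$
|d_{\sigma'}-g^\top(\theta'-\theta^*)|\le C\kappa\,(p+\|\theta'-\theta^*\|^2).\tag{C.4}
$$

Work also on the event of Lemma B.1. Let $\hat\beta$ be a fit at $\lambda$ with sign vector $\sigma$ and with $\hat\theta=G\hat\beta\in\Theta$. Put $z=\hat\theta-\nabla F(\hat\theta)$. The optimality conditions show that $\hat\beta$ also minimizes $\|z-G\beta\|^2/2+\lambda\|D\beta\|_1$. Thus $\hat\theta=\mathrm{prox}_\lambda(z)$, and $\|z\|\le C\sqrt n\le n$.

Choose $\mu$ by Lemma B.1 and $\lambda'$ by Lemma C.2. Then
$$
\|z-\mu-g\|+\|\hat\theta-\theta'\|\le\rho,\qquad \rho=C\delta\sqrt p .\tag{C.5}
$$
Combining (B.1), (C.4) and (C.5) gives
$$
|d_{\sigma'}-\mathrm{opt}(\hat\beta)|\le C\kappa p.\tag{C.6}
$$

### C.3 Bound $|d_\sigma-d_{\sigma'}|$

For each integer $k\ge1$ and each ordered pair of sign vectors with $d_{\sigma_1}\ge d_{\sigma_2}+k+1$, fix in advance a $k$-dimensional subspace
$$
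E\subset V_{\sigma_1}\cap V_{\sigma_2}^\perp\cap b_{\sigma_1}^\perp ,
$$
and let $P_E$ be the projection onto it.

Suppose $d_\sigma\ge d_{\sigma'}+k+1$, and take the subspace attached to $(\sigma,\sigma')$. By (C.3), $\hat\theta=P_\sigma z-\lambda b_\sigma$ and $\theta'\in V_{\sigma'}$. Hence $P_E\hat\theta=P_Ez$ and $P_E\theta'=0$. By (C.5),
$$
\|P_E(\mu+g)\|\le\rho.\tag{C.7}
$$
If instead $d_{\sigma'}\ge d_\sigma+k+1$, take the subspace attached to $(\sigma',\sigma)$. Then $P_E\theta'=P_E(\mu+g)$ and $P_E\hat\theta=0$, so (C.7) holds again.

For fixed $E$ and $\mu$, the probability of (C.7) is at most $(2\pi)^{-k/2}$ times the volume of a $k$-dimensional ball of radius $\rho$. This is at most $(e\rho^2/k)^{k/2}$, which is at most $\delta^{k/2}$ once $k\ge C\delta p$.

Let $n_j$ be the number of sign vectors in $\mathcal S$ whose subspace has dimension at most $j$. For $j\le p$ with $n_j\ge1$, put
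$$
k_j=\Big\lceil C\Big\{\frac{\log n_j}{\log(1/h)}+\kappa p\Big\}\Big\rceil .
$$
For a large enough $C$ we have $\sum_jn_j^2\,|\mathcal M|\,\delta^{k_j/2}\le1/n$. Outside an event of this probability, every fit considered in C.2 therefore satisfies
$$
|d_\sigma-d_{\sigma'}|\le C\Big\{\frac{\log n_j}{\log(1/h)}+\kappa p\Big\},\qquad j=\max(d_\sigma,d_{\sigma'}).\tag{C.8}
$$

### C.4 Completion of the Proof

**Choice of $C_0$.** By Lemma A.1(i), a bounded $\tilde\beta$ with $\mathcal E(\tilde\beta)\le Kp$ has $\|G\tilde\beta-\theta^*\|\le C\sqrt p$. Since $\|\nabla F(\theta^*)\|\le3\sqrt p$, it also has $f(\tilde\beta)-f(\beta^*)\le Cp$. If $\hat\beta$ is bounded and $\mathrm{AIC}(\hat\beta)\le\mathrm{AIC}(\tilde\beta)$, then
$$
c\|\hat\theta-\theta^*\|^2-3\sqrt p\,\|\hat\theta-\theta^*\|\le f(\hat\beta)-f(\beta^*)\le f(\tilde\beta)-f(\beta^*)+p\le Cp .
$$
These constants do not depend on $C_0$. We can thus choose $C_0$ so that every fit in the theorem lies in $\Theta$.

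**Parts (a) and (b).** Combine (C.1), (C.6) and (C.8) with $|d_\sigma-d_{\sigma'}|\le p$ and $\kappa p\le C\Delta$. This gives $|\mathrm{df}-\mathrm{opt}|\le C\Delta$ for all fits in $\Theta$, which proves (a). Part (b) follows from (2).

**Part (c).** Now $d_\sigma=p-m+|\mathrm{supp}(\sigma)|$, so $n_j\le(2ep/j)^j$ for $j\ge1$. If $j=0$ the two dimensions agree. Otherwise (C.8) becomes
$$
|d_\sigma-d_{\sigma'}|\le C_1\,j\,\frac{\log(ep/j)}{\log(1/h)}+C\kappa p .
$$
If $C_1\log(ep/j)>\frac12\log(1/h)$, then $|d_\sigma-d_{\sigma'}|\le j\le eph^c$. If not, then $j\le d_\sigma+j/2+C\kappa p$, so $d_\sigma\le j\le2d_\sigma+C\kappa p$. Substituting this in the display and adding (C.6) proves (c). ∎

**The extensions in Section 3.4.** For a dual solution $u$ at $\lambda>0$, put $\sigma_j=\mathrm{sgn}(u_j)1\{|u_j|=\lambda\}$. Complementary slackness and $\nabla f(\hat\beta)+D^\top u=0$ give (C.3) for this $\sigma$. The proof then applies with $\mathcal S$ replaced by all $3^m$ sign vectors. For an inexact solution, replace $z$ by $z+U^\top e$. This preserves (C.5).

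## D Proof of Theorem 3.4

Let $x=\tau U^\top\varepsilon$, which we take independent of the data and of $g$. Its covariance satisfies $\Sigma\asymp\tau^2I_r$. With probability at least $1-1/n$,
$$
\|x\|\le C\tau\sqrt p,\qquad \|\Sigma^{-1}x\|\le C\sqrt p/\tau .
$$

Let $\hat\beta$ be a perturbed fit with $\hat\theta\in\Theta$, and put $z=\hat\theta-\nabla F(\hat\theta)$. Then $\hat\theta=\mathrm{prox}_\lambda(z+x)$. Choose $\mu$ by Lemma B.1. Let $\theta'=\mathrm{prox}_\lambda(\mu+g+x)$, and let $d'$ be the count of a corresponding minimizer. Put $v=\nabla F(\hat\theta)=\hat\theta-z$ and $v'=\theta'-\mu-g$. Then
$$
\|\hat\theta-\theta'\|+\|v-v'\|\le C\delta\sqrt p,\qquad \|v\|+\|v'\|\le C\sqrt p .
$$

We apply Lemma C.1 three times, each time with $u=C\kappa^2p$ and a union bound over $\mathcal M$ and the grid.

1. Condition on $x$ and argue as for (C.4) and (C.6). This gives $|d'-\mathrm{opt}(\hat\beta)|\le C\kappa p$.
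2. Condition on $g$, and take $L(\theta)=\|\theta-\mu-g\|^2/2$, $v_0=0$ and $t=\kappa\tau$. This gives $|d'-x^\top\Sigma^{-1}v'|\le C\kappa p/\tau$.
3. Condition on the data, and take $L=F$, $v_0=0$ and $t=\kappa\tau$. The null space of $\nabla^2F(\theta)$ does not depend on $\theta$, so Lemma A.1(i) makes this Hessian positive definite everywhere. This gives $|\mathrm{df}(\hat\beta)-x^\top\Sigma^{-1}v|\le C\kappa p/\tau$.

Since $|x^\top\Sigma^{-1}(v-v')|\le C\delta p/\tau$, we obtain $|\mathrm{df}(\hat\beta)-\mathrm{opt}(\hat\beta)|\le C\kappa p/\tau$. The statements corresponding to (a) and (b) follow as in C.4.

For the last claim, let $\theta_0$ correspond to an unperturbed bounded fit at the same $\lambda$. Monotonicity of $\partial\mathcal P$ and Lemma A.1(i) give $c\|\hat\theta-\theta_0\|^2\le x^\top(\hat\theta-\theta_0)$. Hence $\|\hat\theta-\theta_0\|\le C\tau\sqrt p$. On the segment between these points, the gradient of the excess risk in $\theta$ is $O(\sqrt p)$. ∎

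## E Proofs of the Lower Bounds

### E.1 Proof of Proposition 3.1

Let $c_j$ be the number of successes at level $j$ minus $k/2$. With probability tending to one, $\max_j|c_j|\le\sqrt{k\log n}$ and $\sum_jc_j^2=\{1+o(1)\}pk/4$. The unpenalized fit $\hat\beta_0$ then has entries $\{4+o(1)\}c_j/k=o(1)$.

Clipping a vector to the range of $\hat\beta_0$ increases neither the loss nor the penalty. Fits are unique by strict convexity, so they all lie in this range. There $\nabla^2f=\{1+o(1)\}(k/4)I$ and $\mathcal E(\beta)=\{1+o(1)\}k\|\beta\|^2/8$.

By uniqueness and symmetry, levels with equal counts have equal coefficients. Hence $\mathrm{df}\le2\sqrt{k\log n}+1=o(p)$ on the whole path. An AIC minimizer therefore has $f(\hat\beta)\le f(\hat\beta_0)+o(p)$. It follows that $k\|\hat\beta-\hat\beta_0\|^2=o(p)$ and $\mathcal E(\hat\beta)=\{1/2+o(1)\}p$. For large $\lambda$ the fit is the common-intercept estimator, whose excess risk is $O_P(1)$. ∎

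### E.2 A Folded Penalty

Let $Q$ be the piecewise linear function that equals $x^2$ at the integers, and let $Q_s(x)=s^2Q(x/s)$. We represent many pieces of $Q$ by few absolute values, using auxiliary variables. Repeated folding was used to approximate the disc by Ben-Tal and Nemirovski (2001), and the square function by Yarotsky (2017). We need an exact version in generalized lasso form, with an arbitrary branching factor.

**Lemma E.1.** *For an integer $A\ge1$, let $\varphi_A(t)=\mathrm{dist}(t,2A\mathbb Z)$ and*
$$
\Phi_A(t,w)=\tfrac12Q_{2A}(t+w)+\tfrac12Q_{2A}(t-w)-2Aw .
$$
*Then $\Phi_A(t,w)+Q(w)\ge Q(t)+|w-\varphi_A(t)|$ for all real $t,w$, with equality at $w=\varphi_A(t)$.*

*Proof.* The function $Q_s(x)-x^2$ is even and has period $s$. Hence $\Phi_A(t,w)-Q(t)$ is even in $t$ and has period $2A$. We may assume $0\le t\le A$, so that $\varphi_A(t)=t$.

We have $Q_{2A}(x)\ge2A|x|$, with equality for $|x|\le2A$. Thus $\Phi_A(t,w)\ge2A(t-w)_+$ and $\Phi_A(t,t)=0$. If $w\ge t$, then $Q(w)-Q(t)\ge w-t$. If $w<t$, then $Q(t)-Q(w)\le(2A-1)(t-w)$. The claim follows in both cases. ∎

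Fix integers $R,b\ge2$. Let $A_l=\lceil R/b^l\rceil$, and let $q$ be the first index with $A_q=1$. Applying the lemma $q$ times gives
$$
\Phi(w_0,\dots,w_q):=\sum_{l=1}^q\Phi_{A_l}(w_{l-1},w_l)+Q(w_q)\ \ge\ Q(w_0)+\sum_{l=1}^q|w_l-\varphi_{A_l}(w_{l-1})|,\tag{E.1}
$$
with equality when the last sum vanishes.

For an integer $I\ge1$,
$$
Q_s(x)=s\sum_{|i|\le I}|x-is|-s^2I(I+1)\qquad(|x|\le sI).
$$
On the box $\{|w_l|\le2A_l,\ 0\le l\le q\}$, use this formula with $I=\lceil2A_{l-1}/A_l\rceil\le2b$ for $Q_{2A_l}$, and with $I=2$ for $Q(w_q)$. Also write $-2A_lw_l=2A_l|w_l-2A_l|-4A_l^2$. Then, for a constant $\Gamma=O(R^2)$, the function $\Phi+\Gamma$ agrees on the box with a sum of $O(bq)$ absolute values of affine functions.

Multiply the constant term of each affine function by a new variable $\alpha$. This gives a sum $\Psi(\alpha,w)$ of $O(bq)$ absolute values of linear forms, with
$$
\Psi(\alpha,w)=\alpha\{\Phi(w/\alpha)+\Gamma\}\qquad(\alpha>0,\ |w_l|\le2A_l\alpha).\tag{E.2}
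$$
The forms include multiples of $w_q$, $w_q-\alpha$ and each $w_{l-1}+w_l$, so $\Psi$ is a norm.

### E.3 Proof of Theorem 3.3

**Construction.** Put
$$
k=2\lfloor n/(4p)\rfloor,\qquad R=\lceil\sqrt{k\log n}\rceil,\qquad b=2+\lfloor m/p\rfloor,\qquad J=\lfloor c_0p/q\rfloor,
$$
where $c_0$ is a small absolute constant. The coefficients are an anchor $\alpha$, then $J$ blocks $(t_j,w_{j1},\dots,w_{jq})$, and then enough unused coordinates to reach dimension $p$. Define $D$ by
$$
\|D\beta\|_1=\frac1{2k}\sum_{j=1}^J\Psi(\alpha,t_j,w_{j1},\dots,w_{jq})+\sum_{i\text{ unused}}|\beta_i| .
$$
This takes at most $CJbq+p\le m$ rows, and we pad with zero rows. The matrix $D$ has full column rank.

Each coordinate other than $\alpha$ receives its own $k$ observations, and $\alpha$ receives the remaining ones, at least $n/2$ in number. A covariate is zero outside its own group. Within the group it equals $1$ for $\alpha$, equals $2/k$ for each $t_j$, and equals a small number $\iota>0$ for every other coordinate. The true coefficient has $\alpha=1$ and all other entries zero.

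Then $X$ has full column rank and $h\le1/k\le3p/n$. Since $q\le1+\log R/\log b$, we have $J\ge c\Delta$ and $J\ge c(\log n)^2$.

Let $c_j$ be the number of successes in the group of $t_j$ minus $k/2$. It is an integer. Up to a constant, the loss of that group is
$$
\ell_j(t)=k\log\cosh(t/k)-2c_jt/k .
$$
The group contributes $k\log\cosh(t/k)$ to the excess risk and $2c_jt/k$ to the optimism. Let $\ell_0$ be the loss of the anchor group. We work on an event, of probability tending to one, on which
$$
\max_j|c_j|\le R,\qquad \sum_jc_j^2=\{1+o(1)\}Jk/4,\qquad |\ell_0'(1)|\le\sqrt{n\log n}.
$$

**The fits at $\lambda=1$ and $\lambda=3$.** First take $\iota=0$. In view of (E.1) and (E.2), we minimize
$$
\ell_0(\alpha)+\sum_j\Big[\ell_j(t_j)+\frac{\lambda\alpha}{2k}\{Q(t_j/\alpha)+\Gamma\}\Big],\qquad \tfrac12\le\alpha\le2 .
$$
For fixed $\alpha$, the optimal $t_j$ satisfies
$$
0\in k\tanh(t_j/k)-2c_j+\tfrac\lambda2\,\partial Q(t_j/\alpha).\tag{E.3}
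$$
Here $\partial Q(x)\subset[2x-1,2x+1]$, with equality at integers. Hence $t_j=O(R)$. Since $R^3/k^2\to0$, we have $k\tanh(t_j/k)=t_j+o(1)$, and so
$$
t_j/\alpha=2c_j/(\alpha+\lambda)+O(1),\qquad |t_j/\alpha|<2R .
$$

After minimizing over $t$, the sum over $j$ is Lipschitz in $\alpha$ with constant $O(JR^2/k)=O(J\log n)$. The function $\ell_0$ has curvature at least $cn$ on the interval. Therefore
$$
|\hat\alpha-1|\le C\big\{\sqrt{(\log n)/n}+J(\log n)/n\big\}.
$$
By the assumed range of $p$, this gives $R|\hat\alpha-1|\to0$. It also shows that the anchor contributes $o(J)$ to the excess risk and to the optimism.

Set the auxiliary variables by $w_{jl}/\alpha=\varphi_{A_l}(w_{j,l-1}/\alpha)$, with $w_{j0}=t_j$, and set the unused coordinates to zero. The resulting point is interior to the region in (E.2). By (E.1) it is a strict local minimizer of (1), and by convexity it is the unique minimizer.

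At $\lambda=3$ we get $\hat t_j=c_j/2+O(1)$. At $\lambda=1$, substitute $t_j=\alpha c_j$ in (E.3). For $\alpha$ near $\hat\alpha$, the right side is $o(1)+[-\frac12,\frac12]$, which contains zero in its interior. Thus $\hat t_j=\hat\alpha c_j$ exactly.

At $\lambda=1$, this strict inclusion, (E.1) and the Lipschitz continuity of the $\varphi_A$ give a growth property near $\hat\beta_1$. For some $c'>0$, the objective at $\beta$ exceeds its value at $(\alpha/\hat\alpha)\hat\beta_1$ by at least $c'\|\beta-(\alpha/\hat\alpha)\hat\beta_1\|$.

Now take $\iota>0$. This adds a smooth convex function whose Lipschitz constant tends to zero with $\iota$, so both fits move arbitrarily little. For small $\iota$ the growth property persists, and the fit at $\lambda=1$ stays on the same line through the origin. Along any direction in $\mathrm{null}(D_{-\mathcal A})$, the objective is differentiable at this fit, with derivative zero. By the growth property, such a direction must lie in the line. Hence $\mathrm{df}(\hat\beta_1)=1$. The sample space is finite, so one $\iota$ serves for all outcomes in our event, here and below. We obtain
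$$
\mathrm{opt}(\hat\beta_1)=\{\tfrac12+o(1)\}J,\qquad
\mathcal E(\hat\beta_1)=\{\tfrac18+o(1)\}J,\qquad
\mathcal E(\hat\beta_3)=\{\tfrac1{32}+o(1)\}J .
$$
Both fits are bounded, which proves (a).

**The fit selected by AIC.** Let $\hat\beta$ be a fit at some $\lambda$ with $\mathrm{AIC}(\hat\beta)\le\mathrm{AIC}(\hat\beta_1)$. By (2),
$$
f(\hat\beta)-f(\beta^*)\le-\{\tfrac38-o(1)\}J .
$$
Put $\mathcal E_0=\sum_jk\log\cosh(\hat t_j/k)$, so that $\mathcal E_0\le\mathcal E(\hat\beta)$.

Suppose $\lambda<\sqrt\iota$. For small $\iota$, stationarity forces each $\hat t_j$ to be arbitrarily close to the minimizer of $\ell_j$. Then $\mathcal E_0=\{1/2+o(1)\}J$.

Suppose $\lambda\ge\sqrt\iota$. Then $\|D\hat\beta\|_1\le f(0)/\sqrt\iota$. Since $D$ has full column rank and does not depend on $\iota$, the linear predictors in the groups with covariate $\iota$ tend to zero with $\iota$. The anchor lowers the loss by at most $O(\log n)$. Therefore
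$$
\mathcal E_0-\sum_j2c_j\hat t_j/k\le-\{\tfrac38-o(1)\}J .
$$
Since $|c_j|/k\to0$ uniformly,
$$
\sup_t\{2c_jt/k-2k\log\cosh(t/k)\}=\{1+o(1)\}c_j^2/k .
$$
It follows that $\sum_j2c_j\hat t_j/k\le2\mathcal E_0+\{1/4+o(1)\}J$, and hence $\mathcal E_0\ge\{1/8-o(1)\}J$.

In both cases $\mathcal E(\hat\beta)-3\mathcal E(\hat\beta_3)\ge\{1/32-o(1)\}J\ge c\Delta$, which proves (b). ∎
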